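\documentclass[a4paper,11pt]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\opt}{opt}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\OT}{OT}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\diam}{diam}
\newcommand{\E}{\mathbb{E}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\LL}{\mathcal{L}}

\title{Competitive Ratio Approximation Schemes\\ for the $k$-Server Problem with the Metric as Input}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Given a metric with $n$ points, rational distances and aspect ratio $\Delta$, we compute its optimal randomized $k$-server competitive ratio within a factor $1+\varepsilon$, together with an online algorithm that attains the computed ratio. For fixed $k$ and $\varepsilon$ the time is quasi-polynomial in $n\Delta$, and for a fixed metric it is polynomial in $1/\varepsilon$. A second scheme takes time $n^{O(k^2\Delta/\varepsilon^2)}$ for every $k$, and a third takes time depending only on $n$ and $\varepsilon$. These bounds omit a factor polynomial in the input length. The earlier scheme of M\"omke is exponential in $(k\Delta/\varepsilon)^{2k-2}$ and depends on the additive constant of an unknown near-optimal algorithm. We also show that the worst-case ratio over all metrics with $n$ points can be computed to any precision. The same holds for the worst case over all finite and infinite metrics with a given integer bound on the aspect ratio.
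\end{abstract}

\section{Introduction}

In the $k$-server problem of Manasse, McGeoch and Sleator~\cite{MMS90}, an algorithm controls $k$ servers in a metric space. Points are requested one at a time, and a server must reach each of them before the next is revealed. The algorithm pays for the distance its servers travel. Its competitive ratio compares this cost with that of the best schedule chosen in hindsight. For a randomized algorithm we take the expected cost on a sequence that is fixed in advance.

The deterministic ratio is now known on every metric with more than $k$ points. It is at least $k$~\cite{MMS90}, and Coester, Koutsoupias and Zbysi\'nski~\cite{CKZ26} improved the upper bound of $2k-1$~\cite{KP95} to $k$.

The randomized ratio depends on the metric. On uniform metrics it is the $k$th harmonic number~\cite{MS91}. Bubeck, Coester and Rabani~\cite{BCR23} showed that it is always $\Omega(\log k)$ and sometimes $\Omega(\log^2k)$, and a recent preprint gives an upper bound of $O(\log^2k)$ on all metrics~\cite{OAI26a}. Polylogarithmic ratios can also be achieved efficiently~\cite{CC26,OAI26b}. For a particular metric, these bounds determine the optimal ratio only within a factor $O(\log k)$.

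One can instead try to compute the optimal ratio. For deterministic algorithms this leads to games on work functions~\cite{MMS90,CL92}. For randomized algorithms, linear programs have been used on small instances~\cite{KMMO94,LR94}. G\"unther et al.~\cite{GMMW13} introduced the term \emph{competitive ratio approximation scheme} for a procedure that approximates the optimal ratio to any precision and supplies a matching online algorithm.

The closest earlier result is M\"omke's scheme for the $k$-server problem in a fixed finite metric~\cite{Mom13}. It reduces the problem to request sequences of bounded length and solves a linear program over all of them. Amb\"uhl~\cite{Amb02} used a similar reduction for list update, and Mikkelsen~\cite{Mik15} developed it for a class of task systems. M\"omke's length bound depends on the additive constant of a near-optimal algorithm, which is not given. Even if that constant is zero, the bound is at least $(k\Delta/\varepsilon)^{2k-2}$, where the \emph{aspect ratio} $\Delta$ is the largest distance divided by the smallest nonzero one. On $n$ points, the program therefore has at least
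\begin{equation}\label{eq:old}
n^{(k\Delta/\varepsilon)^{2k-2}}
\end{equation}
variables. We know of no earlier scheme with a substantially better bound.

\subsection{Overview of Results and Techniques}

Our schemes receive the metric as input and need no information about an optimal algorithm.

\begin{theorem}\label{thm:main}
Let the input, of bit length $L$, consist of an $n$-point metric with rational distances and aspect ratio $\Delta$, a set of $k$ initial positions with $2\le k<n$, and a rational $\varepsilon\in(0,1]$. Let $c$ be the optimal randomized competitive ratio. One can compute a number $\hat c$ with $c\le\hat c\le(1+\varepsilon)c$, and a $\hat c$-competitive randomized online algorithm with finitely many states, in time $L^{O(1)}$ times any one of the following:
\begin{itemize}
\item[(a)] $(n\Delta/\varepsilon)^{O(kN^{k-1})}$, where $N\le n$ and $N=O(k\log(2\Delta)/\varepsilon)$;
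\item[(b)] $n^{O(k^2\Delta/\varepsilon^2)}$;
\item[(c)] $f(n,\varepsilon)$, for a computable function $f$.
\end{itemize}
Bounds (a) and (b) also hold for the strict competitive ratio. Bound (a) also holds for deterministic algorithms, with either the strict or the ordinary ratio.
\end{theorem}

Bound (a) replaces $\Delta$ by $\log\Delta$ in the exponent of~\eqref{eq:old}. For fixed $k$, it gives a quasi-polynomial time approximation scheme on metrics of polynomial aspect ratio, including all unweighted graphs. For a fixed metric, which is the setting of~\cite{Mom13}, it is polynomial in $1/\varepsilon$, whereas~\eqref{eq:old} is exponential. Bound (b) reduces the dependence on $k$ from doubly to singly exponential. Bound (c) removes the aspect ratio. For an additive error $\varepsilon$, run the scheme a second time with precision $\varepsilon/\hat c$.

We also strengthen the bounded adversary of~\cite[Theorem 3.2]{Mom13}. A single adversary, whose blocks have length polynomial in $k$, $\Delta$ and $1/\varepsilon$, works against all algorithms, whatever their additive constants.

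\begin{theorem}\label{thm:adversary}
Consider a finite metric with more than $k\ge2$ points, aspect ratio $\Delta$ and optimal randomized ratio $c$. For every $\varepsilon\in(0,1]$ there is a distribution on request sequences of length $O(k^4\Delta^2/\varepsilon^4)$ with the following property. On a concatenation of $p$ independent samples, the expected cost of every online algorithm is at least $(1-\varepsilon)c$ times the expected offline cost, and it grows at least linearly in $p$.
\end{theorem}

Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:states} contains the reductions that make the problem finite. The first shows that, at a loss of $1+\varepsilon$, any schedule can be confined online to $N$ points at a time. These points depend only on the requests, so the online algorithm and the offline optimum can share them. The last replaces the work function by a random approximation whose number of states does not depend on the distances. In between, we recall a rounding lemma of Cosson and Massouli\'e~\cite{CM24} and bound the number of requests that can change the work function.

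Section~\ref{sec:alg} derives the three schemes from an energy game, a linear program and a stochastic game. In Section~\ref{sec:gen} we approximate the worst-case ratio over all metrics of a given size, and over all metrics with a given bound on the aspect ratio. We do not obtain a scheme for the worst case when neither is bounded.

\section{Preliminaries}\label{sec:prelim}

Let $M=(V,d)$ have $n$ points and let $2\le k<n$. A \emph{configuration} is a multiset of $k$ points. We write $\CC$ for the set of configurations and $q=|\CC|\le n^k$. The initial configuration $C_0$ consists of distinct points. The cost $\dist(C,C')$ of a cheapest matching is a metric on $\CC$, bounded by $B=k\diam(M)$. For nonnegative measures $x,x'$ on $\CC$ of equal mass, $\OT(x,x')$ is the least cost of transporting $x$ to $x'$.

A \emph{schedule} for $\sigma=r_1\cdots r_T$ is a sequence of configurations $C_t\ni r_t$, and its cost is $\sum_t\dist(C_{t-1},C_t)$. The least cost is $\opt(\sigma)$, always measured from $C_0$. An online algorithm $A$ is \emph{$\tau$-competitive} if $\E\cost_A(\sigma)\le\tau\opt(\sigma)+\alpha$ for some $\alpha$ and all $\sigma$, and \emph{strictly} so if $\alpha=0$. The optimal ratio is the infimum of the achievable $\tau$. It is at least one, and without strictness it does not depend on $C_0$.

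For $v\colon\CC\to\mathbb R$ and $r\in V$, put
\[
(U_rv)(C)=\min_{C'\ni r}\bigl(v(C')+\dist(C',C)\bigr).
\]
The function $U_rv$ is $1$-Lipschitz and $U_rU_rv=U_rv$. If $v$ is $1$-Lipschitz, then $U_rv\ge v$. The \emph{work functions} are $w_\emptyset=\dist(C_0,\cdot)$ and $w_{\sigma r}=U_rw_\sigma$. Thus $w_\sigma(C)$ is the least cost of serving $\sigma$ and ending in $C$, and $\opt(\sigma)=\min w_\sigma$. We use the extended cost bound of Koutsoupias and Papadimitriou~\cite{KP95}:
\begin{equation}\label{eq:ext}
\sum_{t=1}^T\max_X\bigl(w_{r_1\cdots r_t}(X)-w_{r_1\cdots r_{t-1}}(X)\bigr)\le2k\opt(\sigma)+kB.
\end{equation}
Here $X$ ranges over the $k$-element subsets of $C_0\cup\{r_1,\dots,r_T\}$. The right side also bounds the cost of the work function algorithm. Both statements hold even with $k+1$ in place of $2k$~\cite[Theorem 5.3]{CKZ26}.

Throughout, $\eta=1/\lceil16/\varepsilon\rceil$, so that $(1+\eta)^{10}\le1+\varepsilon$.

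\begin{definition}[Rounded metric]\label{def:round}
Scale $d$ so that its nonzero values lie in $[1,\Delta]$. The \emph{rounded metric} is $d'=\lceil d/\eta\rceil$.
\end{definition}

This is a metric with integer distances and diameter at most $2\Delta/\eta$. Since $d\le\eta d'\le(1+\eta)d$, an algorithm that is (strictly) $\tau$-competitive for one of the two metrics is (strictly) $(1+\eta)\tau$-competitive for the other.

\section{Controlling the Number of States}\label{sec:states}

\subsection{Server Positions}

Let $\delta$ be the smallest nonzero distance, let $h$ be the least integer with $2^h\delta>\diam(M)$, and let $K=k+8k/\eta$. At each distance scale we store two generations of a net of the recent requests. Summaries of this kind are familiar from sliding-window algorithms~\cite{DGIM02,CSS16}.

The \emph{memory} consists of sets $P_j,Q_j\subseteq V$ for the levels $j=0,\dots,h$, all initially empty. On request $r_t$, each level $j$ does the following.
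\begin{enumerate}
\item If no point of $P_j$ is at distance less than $2^j\delta$ from $r_t$, insert $r_t$ into $P_j$. In either case, let $\pi_j(t)$ denote a point of $P_j$ at distance less than $2^j\delta$ from $r_t$.
\item If now $|P_j|=K$, the level \emph{turns over}: replace $Q_j$ by $P_j$, and empty $P_j$.
\end{enumerate}
Let $S_t$ be the union of $C_0$ and all these sets after step $t$. Its size is at most
\[
N=\min\{n,\ k+2K(h+1)\}.
\]
A schedule is \emph{confined} if its $t$th configuration uses only points of $S_t$, for every $t$.

\begin{lemma}\label{lem:confine}
Every schedule can be converted online into a confined schedule that costs at most $1+\eta$ times as much.
\end{lemma}

\begin{proof}
Say that level $j$ \emph{remembers} step $s$ at time $t\ge s$ if it turns over at most once in steps $s,\dots,t$. In that case $\pi_j(s)\in S_t$. Level $h$ never turns over, so there is a lowest level $j(s,t)$ that remembers $s$. This level is nondecreasing in $t$. Also $j(s,s)=0$ and $\pi_0(s)=r_s$.

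If level $j$ does not remember $s$ at time $t$, then $r_{s+1},\dots,r_t$ include $K$ points at mutual distance at least $2^j\delta$. Every schedule then pays at least
\begin{equation}\label{eq:forget}
(K-k)2^j\delta=(8k/\eta)\,2^j\delta
\end{equation}
in steps $s+1,\dots,t$.

Label the servers of the given schedule along cheapest matchings. In each step $t$, \emph{designate} one server located at $r_t$. In the new schedule, a server stays at its initial position until it is first designated. After that, its position at time $t$ is $\pi_{j(s,t)}(s)$, where $s\le t$ is its latest designation. This rule is online, serves every request and is confined.

Fix a server and a step $s$ in which it is designated. Let $t+1$ be its next designation, or let $t=T$ if there is none. Put $J=j(s,t)$. The server starts at $r_s$, visits points $\pi_j(s)$ with increasing $j\le J$, and then goes to $r_{t+1}$. By the triangle inequality through $r_s$, it travels at most
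\[
d(r_s,r_{t+1})+2\sum_{j=1}^J2^j\delta,
\]
where the first term is omitted if $t=T$. The original server travels at least the first term in the same period. The second term vanishes if $J=0$. Otherwise it is at most $2^{J+2}\delta$. By~\eqref{eq:forget} for level $J-1$, this is at most $\eta/k$ times the cost of the whole original schedule in steps $s+1,\dots,t$.

For one server these periods are disjoint, and there is no excess up to its first designation. Summing over the $k$ servers proves the lemma.
\end{proof}

\subsection{Random Choices}

An \emph{$m$-team} is a list of $m$ deterministic online algorithms, and its cost is their average cost. Following a uniformly random member gives a randomized algorithm with that expected cost. The \emph{position} of a team is the empirical distribution of its members' configurations. A team can move from position $x$ to position $x'$ at cost exactly $\OT(x,x')$, because an optimal transport can be taken to be a matching of the members.

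The next lemma and its potential function are due to Cosson and Massouli\'e~\cite[Theorem 3.1]{CM24}. We include a proof of the form that we need.

\begin{lemma}\label{lem:team}
Let $\gamma>0$ and $m\ge q^2/\gamma$. For every randomized online algorithm $A$ there is an $m$-team whose cost on every $\sigma$ is at most $(1+\gamma)\E\cost_A(\sigma)+\gamma B$. In each step, its members use only configurations that $A$ uses in that step with positive probability.
\end{lemma}

\begin{proof}
Let $\nu_t$ be the distribution of the $t$th configuration of $A$, and let $\mathbf 1$ put unit mass on each configuration. Consider
\[
\Psi(x,\nu)=\OT\bigl(x+(\gamma/q)\mathbf 1,\ (1+\gamma)\nu\bigr).
\]
Initially $\Psi\le\gamma B$. Replacing $\nu_{t-1}$ by $\nu_t$ raises it by at most $(1+\gamma)\OT(\nu_{t-1},\nu_t)$. These increases sum to at most $(1+\gamma)\E\cost_A(\sigma)$.

Suppose that a member is at $C$ with $\nu_t(C)=0$. An optimal transport for $\Psi(x,\nu_t)$ sends mass at least $\gamma/q^2\ge1/m$ from $C$ to some $C'$ with $\nu_t(C')>0$. Move the member to $C'$. This costs the team $\dist(C,C')/m$ and lowers $\Psi$ by at least as much. Repeat for every such member. Since $\Psi\ge0$, the cost bound follows.
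\end{proof}

\subsection{Request Sequences}

In this subsection the distances are integers. A point $r$ is \emph{idle} after $\sigma$ if $w_{\sigma r}=w_\sigma$, and $I(\sigma)$ is the set of idle points. It contains the last request. Every minimizer of $w_\sigma$ contains $I(\sigma)$, by the definition of $U_r$. Hence $|I(\sigma)|\le k$.

A sequence is \emph{reduced} if none of its requests is idle when it arrives. An algorithm for reduced sequences is \emph{settled} if it starts in $C_0$ and its configuration after $\sigma$ always contains $I(\sigma)$. Put
\[
H=2k(B+B/\eta)+kB,\qquad R=2B/\eta.
\]
The \emph{padded} sequence $\sigma^+$ is obtained by inserting, after each $r_t$, $R$ rounds of requests to all points of $I(r_1\cdots r_t)$. Padding does not change the work function, so $\opt(\sigma^+)=\opt(\sigma)$.

\begin{lemma}\label{lem:steps}
Let the distances be integers.
\begin{itemize}
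\item[(i)] Every reduced sequence $\sigma$ of length $H$ has $\opt(\sigma)\ge B+B/\eta$.
\item[(ii)] For every deterministic online algorithm $A$ that starts in a configuration $C$, there is a deterministic settled algorithm whose cost on each reduced $\sigma$ is at most $(1+\eta)\cost_A(\sigma^+)+\dist(C_0,C)$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) A schedule can be made lazy, moving one server and only when the request is uncovered, if the remaining movement is postponed to the end~\cite{MMS90}. So for every $\sigma$ and $C$ there is a set $X$ of $k$ distinct initial or requested points with $w_\sigma(C)=w_\sigma(X)+\dist(X,C)$. Work functions are $1$-Lipschitz, so a request that changes none of the values $w_\sigma(X)$ is idle. For a reduced sequence, each term on the left of~\eqref{eq:ext} is therefore a positive integer. This gives $H\le2k\opt(\sigma)+kB$.

(ii) On request $r_t$, simulate $A$ on $r_t$ and its padding. If $A$ does not move during some round, its configuration in that round contains $I(r_1\cdots r_t)$, and we answer with it. Otherwise we answer with any configuration containing that set. This answer is a detour of length at most $2B=\eta R$ from the trajectory of $A$, and $A$ has paid at least $R$ for this padding.
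\end{proof}

We also need the cost of restarting an algorithm. The argument follows~\cite{KKKM13,Mom13} and applies to any bounded metric.

\begin{lemma}\label{lem:restart}
Let $\rho\ge0$ and $0\le\beta\le B$. Suppose that $\sigma$ is cut online into phases $\sigma_0,\dots,\sigma_p$, with $\opt(\sigma_i)\ge B+B/\eta$ for $i<p$. Suppose also that each phase is served from $C_0$ at expected cost at most $\rho(\opt(\sigma_i)+\beta)+\beta$. If the servers return to $C_0$ between phases, the total expected cost is at most
\[
\bigl((1+2\eta)\rho+2\eta\bigr)\opt(\sigma)+(\rho+1)\beta.
\]
\end{lemma}

\begin{proof}
We have $p(B+B/\eta)\le\sum_i\opt(\sigma_i)\le\opt(\sigma)+pB$, so $pB\le\eta\opt(\sigma)$. The total cost is at most $\rho(\opt(\sigma)+pB)+(p+1)(\rho+1)\beta+pB$. Now use $p\beta\le pB\le\eta\opt(\sigma)$.
\end{proof}

\subsection{Work Functions}

Now the distances are arbitrary reals. We round the work function to a finite set after every request. The rounding is unbiased, so that many tiny increments can add up to a change at a much larger scale. Interpolation between grid points is a standard tool in stochastic control; see, for example,~\cite{Lov91}. Here we must also bound the total error in terms of the offline cost, however many requests there are.

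Let $\LL$ be the polytope of $1$-Lipschitz functions $z\colon\CC\to\mathbb R$ with $z(C_0)=0$. For $z\in\LL$ and $r\in V$, put
\[
g(z,r)=(U_rz)(C_0)\ge0,\qquad y(z,r)=U_rz-g(z,r)\in\LL.
\]
Root a minimum spanning tree of $(\CC,\dist)$ at $C_0$. For an edge $e$, let $\ell_e$ be its length and $\chi_e$ the indicator function of the subtree below it. Let $\partial_ev$ be the value of $v$ at the lower end of $e$ minus its value at the upper end. Then $v=v(C_0)+\sum_e(\partial_ev)\chi_e$. Minimality of the tree gives
\begin{equation}\label{eq:cut}
\dist(C,C')\ge\ell_e\quad\text{whenever }\chi_e(C)\ne\chi_e(C').
\end{equation}
Put $\theta=\eta^2/q^4$ and $\kappa=(1+\eta)/(1-\eta)$.

\begin{definition}[Sketch]
A \emph{sketch} consists of such a tree, a set $\Gamma\subseteq\LL$ with $w_\emptyset\in\Gamma$ and $|\Gamma|\le(4q/\theta)^q$, and a random element $Z(z,r)$ of $\Gamma$ for each $z\in\Gamma$ and $r\in V$. Writing $Z=Z(z,r)$ and $y=y(z,r)$, we require $\E Z=y$ and
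\begin{equation}\label{eq:var}
\E\bigl[(\partial_e(Z-y))^2\bigr]\le\theta q\,\ell_e\sum_{C\in\CC}(U_rz-z)(C)\quad\text{for every edge }e.
\end{equation}
\end{definition}

\begin{lemma}\label{lem:sketch}
Every finite metric has a sketch.
\end{lemma}

\begin{proof}
Take the hyperplanes $z(C)-z(C')=\dist(C,C')$ for $C\ne C'$, and $\partial_ez=i\theta\ell_e$ for all edges $e$ and integers $|i|\le1/\theta$. There are at most $4q/\theta$ of them, and they cut $\LL$ into closed convex cells. Let $\Gamma$ be the set of all vertices of cells. Each vertex is determined by $q-1$ hyperplanes, which gives the size bound. The function $w_\emptyset$ is a vertex of $\LL$, so it lies in $\Gamma$.

Given $z\in\Gamma$ and $r$, choose a cell that contains $y=y(z,r)$. Let $Z$ be a random vertex of this cell with mean $y$. Then $|\partial_e(Z-y)|\le\theta\ell_e$ for every $e$.

Write $\osc v=\max v-\min v$. The point $z$ lies on $q-1$ of our hyperplanes with independent normals. Each of them prescribes a difference $z(C)-z(C')$, and by independence these pairs $\{C,C'\}$ form a spanning tree of $\CC$. The chosen cell lies on one side of each such hyperplane, even if it does not contain $z$. Hence $(Z-z)(C)-(Z-z)(C')$ is always nonnegative or always nonpositive. Its expected absolute value is therefore
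\[
|(y-z)(C)-(y-z)(C')|\le\osc(y-z).
\]
Summing over the pairs gives $\E\osc(Z-z)\le(q-1)\osc(y-z)$. Consequently
\[
\E|\partial_e(Z-y)|\le\E\osc(Z-y)\le q\osc(y-z)\le q\sum_C(U_rz-z)(C).
\]
The last step holds because $y-z$ differs by a constant from $U_rz-z\ge0$. Multiplying by $\theta\ell_e$ proves~\eqref{eq:var}.
\end{proof}

To run a sketch, start from $z_0=w_\emptyset$ and draw $z_t$ as a fresh copy of $Z(z_{t-1},r_t)$.

\begin{lemma}\label{lem:accurate}
Run any sketch for $T$ steps, where $r_t$ may depend on everything that happened before step $t$. Let $G=\sum_{t=1}^Tg(z_{t-1},r_t)$ and $W=w_{r_1\cdots r_T}(C_0)$. Then $\E G\le\kappa\,\E W$ and $\E W\le\kappa\,\E G$.
\end{lemma}

\begin{proof}
Let $\xi_t=z_t-y(z_{t-1},r_t)$ and $\xi_{t,e}=\partial_e\xi_t$. These errors have mean zero given the past and $r_t$, and $\xi_t=\sum_e\xi_{t,e}\chi_e$. The functions $v_t=z_t+\sum_{s\le t}g(z_{s-1},r_s)$ satisfy
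\begin{equation}\label{eq:rec}
v_t=U_{r_t}v_{t-1}+\xi_t.
\end{equation}
Since $z_T\le w_\emptyset=v_0$, we obtain
\[
\E\sum_t\sum_C(U_{r_t}z_{t-1}-z_{t-1})(C)=\E\sum_C(v_T-v_0)(C)\le q\,\E G.
\]
Together with~\eqref{eq:var}, this yields
\begin{equation}\label{eq:totalvar}
\E\sum_t\xi_{t,e}^2\le\theta q^2\ell_e\,\E G.
\end{equation}

Consider the walks $X=(X_0,\dots,X_T)$ in $\CC$ with $r_t\in X_{t-1}$ for all $t$ and $X_T=C_0$. Let $|X|=\dist(C_0,X_0)+\sum_t\dist(X_{t-1},X_t)$. Unrolling~\eqref{eq:rec} and the recurrence for the work function gives
\begin{equation}\label{eq:walks}
G=v_T(C_0)=\min_X\Bigl(|X|+\sum_{t=1}^T\xi_t(X_t)\Bigr),\qquad W=\min_X|X|.
\end{equation}

We bound the error that a walk can collect by Zinkevich's tracking argument for gradient descent~\cite{Zin03}. Fix $e$ and put $\lambda_e=2\eta\ell_e/q$. Let $p_{1,e}=0$, and let $p_{t+1,e}$ be the projection of $p_{t,e}+\xi_{t,e}/\lambda_e$ onto $[0,1]$. Given a walk, put $b_t=\chi_e(X_t)$. Projection does not increase the distance to $b_t$, so
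\[
\xi_{t,e}(b_t-p_{t,e})\le\frac{\lambda_e}{2}\bigl[(p_{t,e}-b_t)^2-(p_{t+1,e}-b_t)^2\bigr]+\frac{\xi_{t,e}^2}{2\lambda_e}.
\]
The square brackets sum to at most the number of changes in $0,b_1,\dots,b_T$. By~\eqref{eq:cut}, that number is at most $|X|/\ell_e$. Summing over $t$ and $e$, we get for all walks simultaneously
\[
\sum_t\xi_t(X_t)\le\eta|X|+Y_+,\qquad Y_+=\sum_{e,t}\Bigl(p_{t,e}\xi_{t,e}+\frac{\xi_{t,e}^2}{2\lambda_e}\Bigr).
\]
The variable $p_{t,e}$ is determined before step $t$, so $\E[p_{t,e}\xi_{t,e}]=0$. By~\eqref{eq:totalvar},
\[
\E Y_+\le\frac{\theta q^4}{4\eta}\,\E G\le\eta\,\E G.
\]
The same argument for $-\xi_t$ gives a variable $Y_-$ with $\E Y_-\le\eta\,\E G$. Now~\eqref{eq:walks} implies $(1-\eta)W-Y_-\le G\le(1+\eta)W+Y_+$. Taking expectations finishes the proof.
\end{proof}

\section{Algorithms}\label{sec:alg}

The first two schemes work in the rounded metric. In their analysis, costs and the parameters of Section~\ref{sec:states} refer to $d'$. In particular $B\le2k\Delta/\eta$ and $h=O(\log(2\Delta))$. We write $c'$ for the optimal ratio in $d'$ of the variant under consideration, so $c'\le(1+\eta)c$. Every scheme outputs a $\hat c$-competitive algorithm, which proves $c\le\hat c$.

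\subsection{An Energy Game}

In an energy game, two players move a token on a finite directed graph with integer edge weights. Our player must keep an initial credit plus the accumulated weight nonnegative forever. Brim et al.~\cite{BCDGR11} compute the least sufficient credit, which may be infinite, and a memoryless strategy for it. Their running time is linear in the product of the number of vertices, the number of edges and the largest absolute weight.

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Let $F_0=\{C_0\}$, and let $F_t$ be the set of configurations on $S_t$ that contain $r_t$. Then $|F_t|\le N^{k-1}$. The least cost of a confined schedule that ends in $C\in F_t$ is given by $u_0(C_0)=0$ and
\[
u_t(C)=\min_{C'\in F_{t-1}}\bigl(u_{t-1}(C')+\dist(C',C)\bigr).
\]
By Lemma~\ref{lem:confine},
\begin{equation}\label{eq:confopt}
\opt(r_1\cdots r_t)\le\min u_t\le(1+\eta)\opt(r_1\cdots r_t).
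\end{equation}
The values of $\bar u_t=u_t-\min u_t$ and the increment $g_t=\min u_t-\min u_{t-1}$ are integers in $[0,B]$. They are determined by the previous memory, $\bar u_{t-1}$ and $r_t$.

Put $m=q^2B/\eta$ and let $\tau$ be a positive multiple of $\eta$. A state of the game consists of the memory, the last request, the function $\bar u_t$ and the position $x_t$ of an $m$-team supported on $F_t$. The adversary chooses $r_{t+1}$, and then we choose $x_{t+1}$. The adversary's move has weight zero. Our move has the integer weight
\[
(m/\eta)\bigl(\tau g_{t+1}-\OT(x_t,x_{t+1})\bigr).
\]
We \emph{accept} $\tau$ if a finite credit suffices at the initial state. For the strict ratio we require credit zero. If $\tau$ is accepted, then by~\eqref{eq:confopt} the memoryless strategy is a finite-state team that is (strictly) $(1+\eta)\tau$-competitive.

Conversely, take a (strictly) $(1+\eta)c'$-competitive algorithm. Apply Lemma~\ref{lem:confine} to each of its runs, and then Lemma~\ref{lem:team} with $\gamma=\eta/B$. We get a confined $m$-team of cost at most $(1+\eta)^3c'\opt(\sigma)+\eta+\alpha$, where $\alpha=0$ in the strict case. In that case the team stays in $C_0$ while $\opt(\sigma)=0$, and otherwise $\eta\le\eta\opt(\sigma)$. So the team is (strictly) $(1+\eta)^4c'$-competitive. By~\eqref{eq:confopt}, every $\tau\ge(1+\eta)^4c'$ is accepted.

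We try $\tau=\eta,2\eta,\dots$ and stop at the first accepted value, which is at most $(1+\eta)^5c'$. In the original metric its team has ratio at most
\[
\hat c=(1+\eta)^2\tau\le(1+\eta)^8c.
\]
For deterministic algorithms, take $m=1$ and omit Lemma~\ref{lem:team}.

It remains to bound the time. The memory has at most
\[
\min\{(n+1)^K,2^n\}^{2(h+1)}=(n\Delta)^{O(N)}
\]
values. Given the memory and the last request, there are at most $((B+1)(m+1))^{N^{k-1}}$ pairs $(\bar u_t,x_t)$. Since $m=(n\Delta/\varepsilon)^{O(k)}$, the game has size $(n\Delta/\varepsilon)^{O(kN^{k-1})}$. The work function algorithm does not move while $\opt=0$, so $c'\le2k+kB$ in every variant. Hence the weights and the number of games are $(n\Delta/\varepsilon)^{O(k)}$.
\end{proof}

\subsection{A Linear Program}

As in~\cite{LR94,Mom13}, we describe an algorithm on a tree of request sequences by linear constraints. Our tree contains only reduced sequences.

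\begin{proof}[Proof of Theorem~\ref{thm:main}(b) and Theorem~\ref{thm:adversary}]
Let $\Sigma$ be the set of nonempty reduced sequences of length at most $H$. Put $\beta=0$ for the strict ratio and $\beta=B$ otherwise. For $\sigma\in\Sigma$, $C\in\CC$ and $C'\supseteq I(\sigma)$, the variable $x(\sigma,C,C')\ge0$ is the probability of moving from $C$ to $C'$ on the last request of $\sigma$. For other $C'$ it is zero. Write $\nu_\sigma(C')=\sum_Cx(\sigma,C,C')$, and let $\nu_\emptyset$ be the point mass at $C_0$. We minimize $\rho$ subject to
\begin{align*}
\sum_{C'}x(\sigma r,C,C')&=\nu_\sigma(C)&&\text{for }\sigma r\in\Sigma,\ C\in\CC,\\
\sum_{\sigma'}\sum_{C,C'}x(\sigma',C,C')\dist(C,C')&\le\rho(\opt(\sigma)+\beta)+\beta&&\text{for }\sigma\in\Sigma,
\end{align*}
where $\sigma'$ ranges over the nonempty prefixes of $\sigma$. Every randomized settled algorithm defines such variables. Conversely, a solution is realized by moving from $C$ to $C'$ with probability $x(\sigma r,C,C')/\nu_\sigma(C)$.

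As $H=O(k^2\Delta/\varepsilon^2)$, the program can be built and solved within the claimed time. Let $\rho$ be its value. Since $n>k$, reduced sequences of length $H$ exist, and Lemma~\ref{lem:steps}(i) gives $\rho>0$.

The online algorithm works in phases. Each phase starts from $C_0$ with the work function $w_\emptyset$ and ends with its $H$th non-idle request. Non-idle requests are served according to the program. Idle requests are already covered. By Lemmas~\ref{lem:steps}(i) and~\ref{lem:restart}, the expected cost is at most
\begin{equation}\label{eq:rho1}
\rho_1\opt(\sigma)+(\rho+1)\beta,\qquad\rho_1=(1+2\eta)\rho+2\eta.
\end{equation}

We claim that $\rho\le(1+\eta)c'$. In the strict case, apply Lemma~\ref{lem:steps}(ii) with $C=C_0$ to each random outcome of a strictly $\tau$-competitive algorithm. This gives a solution of value $(1+\eta)\tau$.

In the ordinary case, consider the finite zero-sum game between deterministic settled algorithms and sequences in $\Sigma$, with payoff $\cost(\sigma)-\rho(\opt(\sigma)+B)-B$. Its value is nonnegative, since $\rho$ is minimal. By the minimax theorem there is a distribution $\mu$ on $\Sigma$ on which every deterministic settled algorithm has expected cost at least $\rho D+B$, where $D=\E_\mu\opt(\sigma)+B$.

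Concatenate the paddings of $p$ independent samples of $\mu$. The expected offline cost is at most $pD$. Given its random bits and the previous samples, an online algorithm acts on the next sample as a deterministic algorithm starting in some configuration. By Lemma~\ref{lem:steps}(ii), its expected cost on that sample is at least $\rho D/(1+\eta)$. Its total expected cost is thus at least $p\rho D/(1+\eta)$. Letting $p\to\infty$ proves the claim.

It follows that $\rho_1\le(1+\eta)^5c'$. We output $\hat c=(1+\eta)\rho_1\le(1+\eta)^7c$.

For Theorem~\ref{thm:adversary}, each padded sample has length at most $H(1+kR)=O(k^4\Delta^2/\varepsilon^4)$. In the original metric, the concatenations force a ratio of expected costs of at least $\rho/(1+\eta)^2$. Since $c\le\hat c\le(1+\eta)^3\rho+4\eta c$, this is at least $(1-9\eta)c\ge(1-\varepsilon)c$.
\end{proof}

\subsection{A Stochastic Game}

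We return to the original metric and allow real distances. Fix a sketch, put $m=q^2/\eta$, and let $\tau>0$. A state is a pair $s=(z,x)$, where $z\in\Gamma$ and $x$ is the position of an $m$-team. In the initial state $s_0$, we have $z=w_\emptyset$ and all members are in $C_0$. In each round the adversary chooses $r$, and we choose a position $x'$ whose configurations all contain $r$. We pay $\OT(x,x')-\tau g(z,r)$, and the next state is $s'=(Z(z,r),x')$.

\begin{definition}[Certificate]
A \emph{$\tau$-certificate} consists of a sketch, a rule $x'=x'(s,r)$, and real functions $\varphi,\psi$ on the states. We require $\varphi(s_0)\le0$ and, for all $s=(z,x)$ and $r$,
\begin{equation}\label{eq:cert}
\begin{aligned}
\E\varphi(s')&\le\varphi(s),\\
\OT(x,x')-\tau g(z,r)+\E\psi(s')&\le\varphi(s)+\psi(s).
\end{aligned}
\end{equation}
\end{definition}

We use two classical facts about long-run average payoffs. In a finite stochastic game of perfect information, both players have optimal strategies that are deterministic and memoryless~\cite{LL69}. In a finite Markov decision process, the maximal average reward $\varphi$ satisfies, for some function $\psi$ and every action, $\E\varphi(s')\le\varphi(s)$ and $\text{reward}+\E\psi(s')\le\varphi(s)+\psi(s)$~\cite[Chapter 9]{Put94}.

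\begin{lemma}\label{lem:cert}
A $\tau$-certificate yields a finite-state $\kappa\tau$-competitive randomized algorithm. If $\tau\ge\kappa(1+\eta)^2c$, then every sketch extends to a $\tau$-certificate.
\end{lemma}

\begin{proof}
Run the sketch and the rule on a fixed sequence $\sigma$, and follow a random member of the team. The first inequality in~\eqref{eq:cert} gives $\E\varphi(s_t)\le0$ for all $t$. Summing the second and applying Lemma~\ref{lem:accurate}, we get
\[
\E\cost(\sigma)\le\tau\,\E G+\osc\psi\le\kappa\tau(\opt(\sigma)+B)+\osc\psi.
\]

For the second claim, Lemma~\ref{lem:team} with $\gamma=\eta$ gives an $m$-team of cost at most $(1+\eta)^2c\opt(\sigma)+\alpha$ on every sequence. The team is deterministic, so this also holds for sequences chosen adaptively during the game. By Lemma~\ref{lem:accurate} and $\opt\le W$, its expected cost over any number of rounds is at most $\tau\,\E G+\alpha$. The average-payoff value of the game at $s_0$ is therefore at most zero. Fix an optimal memoryless rule for our player. The adversary then faces a Markov decision process, and the second fact supplies $\varphi$ and $\psi$.
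\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(c)]
Construct the sketch of Lemma~\ref{lem:sketch}. For $\tau=\eta,2\eta,\dots$, enumerate all rules and test the linear conditions on $\varphi$ and $\psi$. By Lemma~\ref{lem:cert}, we find a certificate for some $\tau\le\kappa(1+\eta)^3c$. We output its algorithm and
\[
\hat c=\kappa\tau\le\kappa^2(1+\eta)^3c\le(1+\eta)^8c.
\]
The vertices of the cells, the rounding probabilities and the functions $\varphi,\psi$ are all found by solving rational linear programs. Since $k<n$ and $c\le2k$, the number and the dimensions of these programs are bounded by a computable function of $n$ and $\varepsilon$.
\end{proof}

\section{Generalization}\label{sec:gen}

Bounds on competitive ratios are usually stated for a whole class of metrics. Running a scheme on one metric after another gives lower bounds on the worst case, but does not tell us when to stop. For two classes, the reductions above also give the upper bounds.

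\begin{theorem}\label{thm:classes}
Given $k\ge2$ and a rational $\varepsilon\in(0,1]$, the supremum $c^*$ of the optimal randomized $k$-server ratios can be computed within a factor $1+\varepsilon$ for each of the following classes:
\begin{itemize}
\item[(i)] all metrics on $n$ points, for a given $n>k$;
\item[(ii)] all finite or infinite metrics on more than $k$ points whose nonzero distances lie in $[1,\Delta]$, for a given integer $\Delta\ge1$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) Regard the distances as real variables, and let $C_0$ consist of the first $k$ points. A certificate has finitely many possible combinatorial types, given by the tree, the size of $\Gamma$ and the rule. Its remaining data are boundedly many real numbers. The quantities $\dist(C,C')$, $\OT(x,x')$ and $(U_rz)(C)$ are minima of finitely many linear expressions. So for rational $\tau$, the statement that every $n$-point metric has a $\tau$-certificate is a first-order sentence over the ordered field of reals. It is decidable by Tarski's theorem~\cite{Tar51}.

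Find the least positive multiple $\tau$ of $\eta$ for which the sentence is true. Lemmas~\ref{lem:sketch} and~\ref{lem:cert} give $c^*\le\kappa\tau\le(1+\eta)^8c^*$.

(ii) After rounding as in Definition~\ref{def:round}, the nonzero distances lie in the set of integers $J=\{1/\eta,\dots,\Delta/\eta\}$. Put $B=k\Delta/\eta$ and $s=k+B+B/\eta$. We construct one finite metric $M^*$ into which every metric with at most $k+s$ points and nonzero distances in $J$ embeds online.

The points of $M^*$, called nodes, are the metrics on $\{1,\dots,i\}$ with nonzero distances in $J$, for $1\le i\le k+s$. The \emph{ancestors} of a node $a$ are its restrictions to $\{1,\dots,j\}$ for $1\le j<i$. Join $a$ to its $j$th ancestor by an edge of length $a(i,j)$. The distances of $M^*$ are the shortest-path distances, truncated at $\Delta/\eta$. Their nonzero values lie in $J$, so a scaled copy of $M^*$ belongs to the class.

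The chain formed by $a$ and its ancestors is isometric to $a$. Indeed, take a path between two nodes of the chain, and a deepest node of this path outside the chain. Both of its neighbors on the path are its ancestors, so by the triangle inequality it can be skipped. Repeating this leaves a path within the chain, which is no shorter than the direct edge.

Solve the linear program of Section~\ref{sec:alg} for the ordinary ratio on the integer metric $M^*$. By~\eqref{eq:rho1}, from any initial set of $k$ points we get an algorithm of expected cost at most $\rho_1(\opt+B)+B$, with $\rho_1\le(1+\eta)^5c^*$. Take the largest of the values $\rho_1$ over the finitely many initial sets.

Now consider the rounded version of any metric in the class. End a phase as soon as it contains $s$ distinct requests. A completed phase has offline cost at least $s-k=B+B/\eta$. Within a phase, embed $C_0$ and then the new points, in order of appearance, along a chain of $M^*$, and simulate the algorithm there. Move a real server only when its simulated copy is chosen to serve a request. This costs no more than the simulation.

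The proof of Lemma~\ref{lem:restart} uses only that $B$ bounds the distances between configurations, so the lemma applies. Undoing the rounding, every metric in the class has an algorithm of ratio at most
\[
\hat c=(1+\eta)\bigl((1+2\eta)\rho_1+2\eta\bigr).
\]
Hence $c^*\le\hat c\le(1+\eta)^{10}c^*\le(1+\varepsilon)c^*$.
\end{proof}

The proof of (i) applies unchanged to any nonempty family of $n$-point metrics given by a first-order formula over the reals with rational coefficients. Examples are the $n$-point subsets of the line and of the Euclidean plane.

\end{document}
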